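\documentclass{llncs}
\usepackage{amsmath,latexsym,xspace}
\newcommand{\nvalue}{\mbox{\sc NValue}\xspace}
\newcommand{\atmost}{\mbox{\sc AtMostNValue}\xspace}
\newcommand{\atleast}{\mbox{\sc AtLeastNValue}\xspace}
\newcommand{\alldiff}{\mbox{\sc All-Different}\xspace}
\spnewtheorem*{running}{Running Example}{\bf}{\it}

\begin{document}
\title{A short proof for the decomposition of the \nvalue constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Bessiere, Katsirelos, Narodytska, Quimper and Walsh decomposed the global
\nvalue constraint into arithmetic constraints, and showed that bound
consistency on the decomposition is equivalent to bound consistency on
\nvalue. We give a short, self-contained proof of their theorem. The
decomposition keeps counters for each prefix of the values. To build a
support for a value $b$, we read the lower bounds of these counters before
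$b$ and their upper bounds from $b$ onwards. This one construction serves
for both halves of the decomposition.
\end{abstract}

\section{Introduction}

A global constraint lets a solver reason about many variables at once. A
standard example is \nvalue, which ties a variable $N$ to the number of
distinct values among $X_1,\ldots,X_n$ \cite{pachet}. Domain consistency is
NP-hard to enforce on it \cite{complexity}, so propagators aim at weaker
properties such as bound consistency \cite{beldiceanu,filtering}.

Bessiere {\it et al.} showed that bound consistency needs no dedicated
propagator (Theorems 2 to 4 in \cite{source}). For values in $[1,d]$, they
gave a decomposition which prunes exactly the same bounds, and which an
incremental solver propagates in $O(nd^3)$ time per branch of the search
tree, or $O(nd^2)$ after a change of encoding. Their argument, repeated in
the conference version \cite{cp10}, is the only one we know. It identifies
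the values that ought to be pruned and traces the propagation that prunes
them. To do so, it uses a min-max theorem on disjoint intervals, maximum
matchings, a partition into maximal saturated intervals, an augmenting path
argument, a case split on whether $N$ is tight, and the pruning rule for
\alldiff.

We prove the same theorem for the same decomposition, starting instead from
a fixed point of propagation and reading supports off its bounds. The key
step, Lemma~\ref{lem:pyramid}, looks at one ternary sum at a time. We never
need to determine the least or greatest number of values that the variables
can take. The only combinatorial fact we use is Hall's theorem for
intervals, whose proof takes a few lines and is included.

\section{Background}\label{sec:background}

Each $X_i$ has a domain $dom(X_i)\subseteq[1,d]$, and all intervals are
intervals of integers. The \emph{bounds} of a variable $V$ are the least and
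greatest values $\min(V)$ and $\max(V)$ in its domain, and
$range(V)=[\min(V),\max(V)]$. A \emph{bound support} of a constraint is a
satisfying assignment that gives each variable a value in its range. The
constraint is \emph{bound consistent} (BC) if each bound of each of its
variables occurs in a bound support, and \emph{range consistent} (RC) if
each value in each domain does. A set of constraints is BC if all its
members are. Enforcing BC finds the largest nonempty subdomains that are BC,
and fails if there are none.

BC on a decomposition is \emph{equivalent} to BC on a constraint $C$ if:
\begin{enumerate}
\item[(a)] whenever the decomposition is BC, so is $C$;
\item[(b)] whenever $C$ is BC, the initial domains of the introduced
variables have subdomains that make the decomposition BC.
\end{enumerate}
Enforcing BC on either then removes the same values from the variables of
$C$, and fails in the same cases. For (b), it suffices that every assignment
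satisfying $C$ extends to one satisfying the decomposition. Indeed, extend
every bound support of $C$, and keep for each introduced variable just the
values it takes in these extensions. Each bound of each variable then occurs
in an extension, which is a bound support of every constraint.

Running times are totals over one branch of the search tree, in the usual
model of an incremental solver (compare \cite{cp10}). After its first call,
a propagator is woken at most once per change to one of its variables. It is
told which variable changed, and it may ask to be woken only when a variable
becomes fixed. Domain updates take amortised constant time. For the running
times only, we assume $dom(N)\subseteq[0,\max(n,d)]$.

\section{\nvalue constraint}

For an assignment $S$ of $X_1,\ldots,X_n$, let $card(S)$ be the number of
different values it uses. \nvalue requires $card(S)=N$. It is the
conjunction of \atmost, which requires $card(S)\le N$, and \atleast, which
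requires $card(S)\ge N$.

\begin{running}
\nvalue is BC on the following domains:
\[
\begin{array}{c|cccc}
    & 1 & 2 & 3 & 4\\ \hline
X_1 & \ast & \ast & \ast & \\
X_2 & & \ast & \ast & \ast\\
X_3 & & & & \ast\\
X_4 & & & & \ast\\
N   & & \ast & &
\end{array}
\]
We will follow the bound $X_2=2$, and recover a support for it in each half
of the constraint from the bounds in the decomposition.
\end{running}

The two halves can be treated separately. The proof is the interpolation
argument of \cite{filtering,source}. By letting $N$ move as well, we cover
all the variables in one case.

\begin{theorem}[\cite{source}]\label{thm:split}
\nvalue is BC iff \atmost and \atleast on the same variables are both BC.
\end{theorem}
\begin{proof}
A bound support of \nvalue is one of both halves. Conversely, choose a bound
of any variable, and let $(S,p)$ and $(T,q)$ be its bound supports in
\atmost and \atleast. Thus $card(S)-p\le 0\le card(T)-q$. Turn the first
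into the second by switching one $X_j$ at a time, and then moving $N$ from
$p$ to $q$ in unit steps. Every assignment on the way lies within the
ranges. It also retains the chosen bound, since the two supports agree
there. Each step changes $card-N$ by at most 1, so this difference is zero
at some point. \qed
\end{proof}

\section{\atmost constraint}

The decomposition in \cite{source} has a 0/1 variable $A_{ilu}$ for each
$X_i$ and each interval $[l,u]$, and a counter
$M_{lu}\in[0,\min(u-l+1,n)]$ for the values used in $[l,u]$. Here and below,
the indices range over $1\le i\le n$, $1\le l\le u\le d$ and $1\le k<u$.
\begin{gather}
A_{ilu}=1 \iff X_i\in[l,u] \label{c:channel}\\
A_{ilu}\le M_{lu} \label{c:hit}\\
M_{1u}=M_{1k}+M_{(k+1)u} \label{c:msum}\\
M_{1d}\le N \label{c:mtop}
\end{gather}
We need only two consequences of BC on \eqref{c:channel}, both immediate:
\begin{enumerate}
\item[(A1)] if $range(X_j)\subseteq[l,u]$ then $\min(A_{jlu})=1$;
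\item[(A2)] if a bound of $X_i$ lies in $[l,u]$ then $\max(A_{ilu})=1$.
\end{enumerate}
The next lemma turns the bounds of the counters into \emph{tokens} placed on
the values. A value may hold several tokens. We allow $b=0$, which lies in
no interval and so selects lower bounds throughout.

\begin{lemma}\label{lem:pyramid}
Let $P_{lu}$ be nonnegative integer variables on which all the constraints
$P_{1u}=P_{1k}+P_{(k+1)u}$ are BC. Fix $b\in[0,d]$ and put
\[
p_{lu}=\begin{cases}\max(P_{lu}) & \text{if } b\in[l,u],\\
                    \min(P_{lu}) & \text{otherwise.}\end{cases}
\]
Then $p_{1d}$ tokens can be placed on $[1,d]$ so that every interval $[l,u]$
holds at least $p_{lu}$ of them.
\end{lemma}
\begin{proof}
We claim that $p_{1u}\ge p_{1k}+p_{(k+1)u}$. If $b\notin[1,u]$, take a bound
support for $\min(P_{1u})$. In it, each summand is at least its minimum.
Otherwise $b$ lies in exactly one of $[1,k]$ and $[k+1,u]$, and we take a
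bound support for the maximum of that summand. In it, the other summand is
at least its minimum and the sum is at most $\max(P_{1u})$. This proves the
claim.

In particular $0\le p_{11}\le p_{12}\le\cdots\le p_{1d}$, so we can place
tokens with exactly $p_{1u}$ in each prefix $[1,u]$. For $l>1$, the interval
$[l,u]$ then holds $p_{1u}-p_{1(l-1)}\ge p_{lu}$ tokens. \qed
\end{proof}

\begin{running}
After BC is enforced on \eqref{c:channel} to \eqref{c:mtop}, the counters
$M_{11},\ldots,M_{14}$ have lower bounds $0,0,1,2$ and upper bounds
$1,1,1,2$. The lower bounds alone would put tokens on 3 and 4, and the upper
bounds alone on 1 and 4. Neither supports $X_2=2$. Switching at $b=2$ gives
$0,1,1,2$. This puts tokens on 2 and 4, and yields the support $(2,2,4,4)$.
\end{running}

\begin{theorem}[\cite{source}]\label{thm:atmost}
BC on \eqref{c:channel} to \eqref{c:mtop} is equivalent to BC on \atmost.
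In the model of Section~\ref{sec:background}, enforcing it costs $O(nd^3)$
time per branch.
\end{theorem}
\begin{proof}
A solution of \atmost extends to the decomposition: define $A_{ilu}$ by
\eqref{c:channel}, and let $M_{lu}$ be the number of values used in $[l,u]$.
This gives (b).

For (a), suppose the decomposition is BC. By (A1) and \eqref{c:hit},
$\min(M_{lu})\ge1$ whenever $[l,u]$ is the range of some $X_j$. So, for any
$b$, Lemma~\ref{lem:pyramid} applied to $M$ puts a token in every range.
Give each $X_j$ a value in its range that holds a token. This assignment
uses no more values than there are tokens.

With $b=0$, there are $\min(M_{1d})\le\min(N)$ tokens by \eqref{c:mtop}, so
the assignment supports every value of $N$. Now let $b$ be a bound of $X_i$.
By (A2) and \eqref{c:hit}, $\max(M_{bb})\ge1$, so $b$ holds a token and we
may choose $X_i=b$. There are $\max(M_{1d})\le\max(N)$ tokens by
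\eqref{c:mtop}, so $N=\max(N)$ completes a bound support.

Each call to a propagator takes constant time. The $O(nd^2)$ constraints
\eqref{c:channel} and \eqref{c:hit} are called $O(d)$ times each, the
$O(d^2)$ constraints \eqref{c:msum} $O(n)$ times each, and \eqref{c:mtop}
$O(n+d)$ times. The total is $O(nd^3)$. \qed
\end{proof}

\section{Faster decompositions}\label{sec:faster}

The proof applies to any encoding of \eqref{c:channel} that guarantees (A1)
and (A2). One such encoding, from \cite{alldiff}, uses 0/1 variables
$Z_{iv}$ for $0\le v\le d$:
\begin{gather}
Z_{iv}=1 \iff X_i\le v \label{c:z}\\
A_{ilu}=1 \iff (Z_{i(l-1)}=0 \wedge Z_{iu}=1) \label{c:za}
\end{gather}
Suppose these are BC. If $range(X_i)\subseteq[l,u]$, both conjuncts in
\eqref{c:za} are fixed to true, which gives (A1). If a bound of $X_i$ lies
in $[l,u]$, one conjunct is fixed to true and the other can still be true. A
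bound support in which the latter is true has $A_{ilu}=1$, which gives (A2).
In \cite{source}, \eqref{c:hit} and \eqref{c:za} are merged into the clause
$Z_{i(l-1)}=1\vee Z_{iu}=0\vee M_{lu}>0$. The same two cases then give
$\min(M_{lu})\ge1$ and $\max(M_{lu})\ge1$ directly, which is all that the
proof uses.

The $O(nd)$ constraints \eqref{c:z} are called $O(d)$ times each.
Constraints \eqref{c:hit} and \eqref{c:za}, or the merged clauses, need
waking only when a variable becomes fixed, so each is called $O(1)$ times.
Either version therefore costs $O(nd^2)$ per branch.

The proof also shows how to obtain RC on \atmost. It supports every value of
$N$, and every $b\in dom(X_i)$ with $\max(M_{bb})\ge1$. So it is enough to
enforce RC on the $nd$ further constraints $X_i=v\rightarrow M_{vv}=1$,
which the extension of any solution satisfies. The cost remains $O(nd^2)$.
This replaces the variables for intervals of length $2^k$ that are used for
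this purpose in \cite{source}.

\section{\atleast constraint}

For the other half, the decomposition in \cite{source} keeps
\eqref{c:channel} and has counters $E_{lu}\in[0,n]$ for the repeated uses of
values in $[l,u]$:
\begin{gather}
\textstyle\sum_{j=1}^n A_{jlu}\le (u-l+1)+E_{lu} \label{c:cap}\\
E_{1u}=E_{1k}+E_{(k+1)u} \label{c:esum}\\
N\le n-E_{1d} \label{c:etop}
\end{gather}
A token from Lemma~\ref{lem:pyramid} now permits one extra use of a value.

\begin{running}
After BC is enforced, $E_{11},\ldots,E_{14}$ have lower bounds $0,0,0,1$ and
upper bounds $1,1,1,2$. Switching at $b=2$ gives $0,1,1,2$. So 2 and 4 may
be used twice, and 1 and 3 once. The assignment $(1,2,4,4)$ respects these
limits and supports $X_2=2$.
\end{running}

To hand out the tokens, we use Hall's theorem \cite{hall} for intervals. We
prove it with Glover's greedy rule \cite{glover}.

\begin{lemma}\label{lem:hall}
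Let $R_1,\ldots,R_n$ be nonempty subintervals of $[1,d]$. Suppose that every
interval $[l,u]$ holds at least $|\{j \mid R_j\subseteq[l,u]\}|$ tokens.
Then we can pick $n$ different tokens, the $j$th of which lies in $R_j$.
\end{lemma}
\begin{proof}
Take an interval $R_j=[s,t]$ with $t$ least, and pick a leftmost token in
it, say on the value $v$. Delete both. By induction, it is enough to check
that the hypothesis survives. It could fail only for an interval $[l,u]$
that contains $v$ and one of the remaining intervals, but not $R_j$. Then
$u\ge t$, and hence $s<l\le v$. Before the deletion, $[s,u]$ held the same
tokens as $[l,u]$ and contained at least one more of the intervals, namely
$R_j$. So $[l,u]$ had a token to spare. \qed
\end{proof}

\begin{theorem}[\cite{source}]\label{thm:atleast}
BC on \eqref{c:channel} and \eqref{c:cap} to \eqref{c:etop} is equivalent to
BC on \atleast. In the model of Section~\ref{sec:background}, enforcing it
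costs $O(nd^3)$ time per branch.
\end{theorem}
\begin{proof}
A solution of \atleast extends to the decomposition: define $A_{ilu}$ by
\eqref{c:channel}, and let $E_{lu}$ be the number of variables with a value
in $[l,u]$ minus the number of values used in $[l,u]$. This gives (b).

For (a), suppose the decomposition is BC, and let $R_j=range(X_j)$. To
support $N$, take $b=0$. To support a bound $b$ of $X_i$, shrink $R_i$ to
$\{b\}$. Let $e_{lu}$ be the numbers that Lemma~\ref{lem:pyramid} defines
from $E$ and $b$. For each $[l,u]$, take a bound support of \eqref{c:cap}
with $E_{lu}=\min(E_{lu})$ if $b\notin[l,u]$, and with $A_{ilu}=1$ if
$b\in[l,u]$. The latter exists by (A2). In either case the support has
$E_{lu}\le e_{lu}$. It also has $A_{jlu}=1$ whenever $R_j\subseteq[l,u]$, by
our choice for the shrunken interval and by (A1) for the others. Hence
\[
|\{j\mid R_j\subseteq[l,u]\}|\le (u-l+1)+e_{lu}.
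\]
Place $e_{1d}$ black tokens by Lemma~\ref{lem:pyramid}, and add one white
token on each value. By Lemma~\ref{lem:hall}, each $X_j$ can take the value
of its own token in $R_j$. At least $n-e_{1d}$ variables receive white
tokens, and their values are all different. By \eqref{c:etop}, for $b=0$
this number is $n-\min(E_{1d})\ge\max(N)$, so every value of $N$ is
supported. Otherwise it is $n-\max(E_{1d})\ge\min(N)$, so $N=\min(N)$
completes a bound support for $X_i=b$.

To propagate \eqref{c:cap}, we keep the number $c$ of its 0/1 variables that
are fixed to 1, and impose $E_{lu}\ge c-(u-l+1)$. When this bound reaches
$\max(E_{lu})$, we fix the remaining 0/1 variables to 0, which happens at
most once. That is $O(n)$ time per constraint and $O(nd^2)$ in all. As in
Theorem~\ref{thm:atmost}, \eqref{c:esum} and \eqref{c:etop} cost $O(nd^2)$,
and \eqref{c:channel} costs $O(nd^3)$. \qed
\end{proof}

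This proof too uses BC on \eqref{c:channel} only through (A1) and (A2), so
the encoding of Section~\ref{sec:faster} applies. The full result follows.

\begin{theorem}[\cite{source}]\label{thm:main}
For $X_1,\ldots,X_n$ with domains in $[1,d]$, BC on \eqref{c:channel} to
\eqref{c:mtop} and \eqref{c:cap} to \eqref{c:etop} is equivalent to BC on
$\nvalue([X_1,\ldots,X_n],N)$. In the model of
Section~\ref{sec:background}, enforcing it costs $O(nd^3)$ time per branch.
With \eqref{c:z} and \eqref{c:za} in place of \eqref{c:channel}, the
equivalence still holds and the cost is $O(nd^2)$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:split} to \ref{thm:atleast} give (a). A solution of
\nvalue has both of the extensions above, and they agree on the $A_{ilu}$,
which gives (b). The costs of the two halves add. \qed
\end{proof}

\section{Other related work}

Sums of the form \eqref{c:msum} were used earlier to decompose the global
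cardinality constraint \cite{alldiff}, and later for overlapping \alldiff
constraints \cite{overlap}. Both papers start from a Hall-type description
of failure or pruning, and chain inequalities between bounds along the sums
to show that propagation detects it (see, for instance, Lemma~1 in
\cite{overlap}).

The ideas closest to our Lemma~\ref{lem:pyramid} come from difference
constraints. Brand {\it et al.} encoded the {\sc Sequence} constraint by
difference constraints on prefix sums \cite{sequence}. It is well known
that, once such a system has been propagated, its upper bounds form a
solution, as do its lower bounds. This is an instance of Jeavons and
Cooper's result on max-closed constraints \cite{jeavons}, and the case $b=0$
of our lemma is essentially this fact. Kletzander {\it et al.}, extending
\cite{feydy}, show that a difference constraint follows from others and from
interval domains only if it follows from the others alone or from the
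propagated bounds alone (Theorem~2 in \cite{kletzander}). That statement is
similar in spirit to our lemma, and is proved with shortest paths. What we
add is the explicit switch from lower to upper bounds at $b$, and its use to
build supports for both halves of \nvalue.

\section{Conclusions}

We have given a short proof that the decomposition of Bessiere {\it et al.}
achieves exactly bound consistency on \nvalue. At a fixed point, the bounds
of the prefix counters already describe the supports: one family of counters
says which values to use, and the other says which values may be repeated.
The construction does not depend on how the fixed point was reached, so it
remains valid when other constraints or branching decisions prune the
counters. Since Lemma~\ref{lem:pyramid} does not mention \nvalue, it may
also shorten the analysis of other decompositions built on the same sums.

\end{document}
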